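\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathsf E}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\MSE}{{\rm MSE}}
\newcommand{\MMSE}{{\rm MMSE}}
\newcommand{\OR}{{\rm OR}}

\title{\bf When Are the Explicit Rotation Invariant Estimators for Extensive-Rank Matrix Factorization Bayes-Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

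\begin{document}
\maketitle

\begin{abstract}
A symmetric $N\times N$ matrix $X$ and an $N\times M$ matrix $Y$ are to be recovered from $S=\sqrt\kappa XY+W$, where $X,Y,W$ are independent and rotationally invariant. Pourkamali and Macris obtained explicit spectral estimators of both factors from the replica method and conjectured that they are Bayes-optimal. We prove this for $N/M\to\alpha\in(0,1]$ and bounded spectra, provided no limiting spectrum is concentrated at zero and the limiting singular value law of $S$ has no atoms. The estimators are evaluated at a distance from the real axis that is sent to zero after $N\to\infty$. The condition on atoms is automatic when the noise spectrum has none. Examples show that the conjecture is false without this condition, and false without noise.

We then locate the sample size at which optimality for $X$ ends. Let $Y,W$ be Gaussian, let the spectrum of $X$ be regular above the scale $1/N$, and let $M/N\to\infty$. If $M\ll N^2$, a fixed shrinkage function is still Bayes-optimal. If $M\gg N^2$, the minimum error is no longer determined by the limiting spectrum, and for an indefinite GOE matrix with a nonzero shift, level repulsion can be used to beat every fixed shrinkage function.
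\end{abstract}

\section{Introduction}
In matrix factorization (MF) one observes a noisy product $S=\sqrt\kappa XY+W$ and looks for the factors. In the Bayesian version the priors are known, and the benchmark is the minimum mean-square error (MMSE) over all estimators. When the rank is proportional to the dimension, this benchmark is hard to compute and hard to reach.

Pourkamali and Macris \cite{PM} singled out a model in which both tasks appear feasible. They take $X$ symmetric, which removes the rotation ambiguity between the factors, and they take all priors rotationally invariant. The posterior means are then rotation invariant estimators (RIEs): they are diagonal in the singular vectors $u_i,v_i$ of $S$. A replica computation suggests that the $i$-th coefficient is an explicit function of the $i$-th singular value $\gamma_i$. The resulting estimators are conjectured in \cite{PM} to match the Oracle, whose coefficients are $u_i^\T Xu_i$ and $u_i^\T Yv_i$, and hence to be optimal.

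Symmetry does not settle this. A coefficient of the posterior mean may depend on all the singular values, including their spacings. Resolvent identities do not settle it either, since they only give averages of $u_i^\T Xu_i$ over many neighbouring indices. The issue is whether the fine structure of the spectrum carries information about the factors. We prove the following.
\begin{enumerate}
\item The conjecture holds for both factors if $N/M\to\alpha\in(0,1]$, the spectra are bounded and not asymptotically zero, and the limiting singular value law of $S$ has no atoms (Theorem \ref{main}). No smoothness is required of the priors. We obtain both MMSEs, and a polynomial-time estimator that approaches the MMSE of $Y$ without knowing its prior (Corollary \ref{adapt}).
\item Without noise, or with atoms, the MMSE need not be a function of the limiting spectra (section \ref{examples}).
\item For Gaussian $Y,W$ and a locally regular spectrum of $X$, the fine structure remains useless for estimating $X$ when $N\ll M\ll N^2$. It can be decisive when $M\gg N^2$ (Theorem \ref{threshold}). In particular it helps for the shifted Wigner prior with shift $c=1$ that is simulated in \cite{PM}.
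\end{enumerate}

The first result is proved in the free probability limit. We show that the time evolution generated by $SS^\T$ has no conserved quantities except functions of $SS^\T$, apart from one degenerate case that is treated by hand. No local law is used. The third result comes from Gaussian integration by parts at finite $N$.

\subsection{Related literature and discussion}
Explicit RIEs for covariance estimation and denoising were found in \cite{LP,BABP} and extended to rectangular matrices in \cite{Tro,PM2}. For their Bayesian status in denoising see \cite{PBM}, and for entrywise non-Gaussian channels see \cite{YD}. Semerjian \cite{Sem} recovers the additive RIE as a limit of the best polynomial estimators of fixed degree, and Corollary \ref{adapt} uses this idea. In free probability, shrinkage functions are conditional expectations \cite{FNS,CLS}. These last descriptions optimize within a restricted class, whereas the conjecture requires a lower bound for all estimators.

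Concentration of the individual quantities $u_i^\T Au_i$ is called quantum ergodicity or eigenstate thermalization. Local laws give forms of it for Wigner matrices \cite{CES}, polynomials in Wigner matrices \cite{Poly}, and sample covariance matrices with proportional dimensions \cite{LinPan}. The last setting is the closest to ours, since it contains the model with Gaussian $Y,W$ under regularity conditions. These results rely on independent entries. The threshold $M\asymp N^2$ corresponds to the time $1/N$ at which Dyson Brownian motion begins to mix eigenvectors \cite{Ben,vSW}.

Several of our tools are borrowed. Bounding diagonal entries by a time average is the classical argument of \cite{Shn}; see \cite{BLS} for a recent use on graphs. Finite-rank commutators were used to exclude eigenvalues and to bound spectral measures in \cite{Lin,CS}. The $L^2$ approximation in Lemma \ref{commutant} follows an idea of Ozawa \cite{Oz}. That lemma is analogous to the irreducibility theorem of \cite{FTS} for random walks on trees.

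\subsection{Organization and notations}
Section \ref{model} defines the model and the estimators. Section \ref{results} states the results, and section \ref{examples} gives the counterexamples. Theorem \ref{main} is proved in section \ref{proof}, except for the identification of the formulas, which is in appendix \ref{formulas}. Theorem \ref{threshold} is proved in appendix \ref{large}.

We write $\tr=\frac1N{\rm Tr}$ and $\|A\|_2^2=\tr AA^*$, and $\|A\|$ is the operator norm. The symmetrization of a law $\mu$ on $[0,\infty)$ is $\bar\mu$. The von Neumann algebra generated by $a,b,\dots$ is $W^*(a,b,\dots)$, and $\cE_{\mathcal N}$ is the trace-preserving conditional expectation onto $\mathcal N$. Inner products are linear in the second argument.

\section{Matrix factorization model and rotation invariant estimators}\label{model}
\subsection{Matrix factorization model}
Fix $\kappa>0$ and let $M\ge N$. The matrices $X=X^\T\in\R^{N\times N}$ and $Y,W\in\R^{N\times M}$ are independent. For all orthogonal $U,V$, the matrices $UXU^\T$, $UYV^\T$, $UWV^\T$ have the laws of $X$, $Y$, $W$. The data is
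\[
S=\sqrt\kappa\,XY+W=\sum_{i=1}^N\gamma_i\,u_iv_i^\T .
\]
If the singular value decomposition is not unique, any measurable choice is allowed.

\begin{assumption}\label{ass}
The empirical eigenvalue law of $X$ and the empirical singular value laws of $Y,W$ converge weakly in probability to deterministic laws $\rho_X,\mu_Y,\mu_W$. The three operator norms have bounded fourth moments, and are at most a constant $K$ with probability tending to one.
\end{assumption}

If $N/M\to\alpha\in(0,1]$, the singular value law of $S$ then has a limit $\mu_S$ \cite{BG}.

\subsection{Rotation invariant estimators}
Coefficients $d_1,\dots,d_N$ define the RIEs $\sum_id_iu_iu_i^\T$ of $X$ and $\sum_id_iu_iv_i^\T$ of $Y$. The Oracle uses $d_i^*=u_i^\T Xu_i$ and $d_i^*=u_i^\T Yv_i$ respectively. For $Z\in\{X,Y\}$ the error of an estimator $\hat Z$ is $\E\|Z-\hat Z\|_2^2$. We denote it by $\OR_Z$ for the Oracle, by $\MMSE_Z$ for the posterior mean, and by $\MSE_Z(f)$ for the RIE with $d_i=f(\gamma_i)$.

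\begin{lemma}\label{sandwich}
For every bounded measurable $f$,
\begin{equation}\label{sand}
\OR_Z\le\MMSE_Z\le\MSE_Z(f)=\OR_Z+\E\,\frac1N\sum_i\big(d_i^*-f(\gamma_i)\big)^2 .
\end{equation}
\end{lemma}
\begin{proof}
We recall the symmetry argument of \cite{PM}. Averaging over $U,V$ gives versions of the posterior means with $\hat X(USV^\T)=U\hat X(S)U^\T$ and $\hat Y(USV^\T)=U\hat Y(S)V^\T$. The reflections $U=I-2u_iu_i^\T$ and $V=I-2v_iv_i^\T$ together fix $S$, so both posterior means are RIEs. The Oracle is the orthogonal projection of $Z$ onto the space of RIEs, and \eqref{sand} follows.
\end{proof}

\begin{remark}
It is argued in \cite{PM} that $\OR_Z=\MMSE_Z$ for every $N$. The inequality $\MMSE_Z\le\OR_Z$ does not follow from the optimality of the posterior mean, because the Oracle is not a function of $S$. Section \ref{examples} has an example with $\OR_X=0$ and $\MMSE_X\to1$.
\end{remark}

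\section{Optimality of the explicit RIEs}\label{results}
\subsection{Preliminaries on transforms}
The Stieltjes transform is $\cG_\rho(z)=\int(z-t)^{-1}d\rho(t)$ and the R-transform is $\mathcal R_\rho(z)=\cG_\rho^{-1}(z)-1/z$. For a law $\mu$ on $[0,K]$ put $\mathcal M_\mu(z)=\int(1-t^2z)^{-1}d\mu(t)-1$. The rectangular R-transform $\mathcal C_\mu$ with ratio $\alpha$ is the analytic function defined near $0$ by \cite{BG}
\begin{equation}\label{rect}
\mathcal C_\mu\Big(z\,\big(1+\mathcal M_\mu(z)\big)\big(1+\alpha\mathcal M_\mu(z)\big)\Big)=\mathcal M_\mu(z).
\end{equation}
Both R-transforms are defined only near zero. We therefore read the formulas of \cite{PM} at large $|z|$ and continue the result analytically, which fixes all branches. Suppose that none of $\rho_X,\mu_Y,\mu_W$ is $\delta_0$. For large $|z|$ set
\[
q_1=\cG_{\bar\mu_S}(z),\qquad q_2=\alpha q_1+\frac{1-\alpha}z,\qquad
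\zeta_1=\frac{\mathcal C_{\mu_W}(q_1q_2)}{q_1},\qquad \chi=(z-\zeta_1)q_1-1 .
\]

\subsection{Explicit RIEs for $X$ and $Y$}
Since $\mathcal C_{\mu_Y}$ is invertible near $0$, the equation $\chi=\mathcal C_{\mu_Y}(q_2\chi/\zeta_3)$ determines $\zeta_3$. Put
\begin{equation}\label{FX}
F_X(z)=\frac1{2\kappa\zeta_3}\left[\cG_{\rho_X}\Big(\sqrt{\tfrac{z-\zeta_1}{\kappa\zeta_3}}\Big)+\cG_{\rho_X}\Big(-\sqrt{\tfrac{z-\zeta_1}{\kappa\zeta_3}}\Big)\right].
\end{equation}
For $Y$, write $\mathcal R_\pm=\mathcal R_{\rho_X}(q_4\pm\sqrt{q_1q_3})$. The system of \cite{PM}, with denominators cleared, is
\begin{equation}\label{FY}
\begin{gathered}
\beta_1=\zeta_1+q_3\,\frac{\mathcal R_+-\mathcal R_-}{2\sqrt{q_1q_3}},\qquad
\beta_4=\frac{\mathcal R_++\mathcal R_-}2,\\
\beta_4q_4=(z-\beta_1)q_1-1,\qquad \beta_4q_3=(z-\beta_1)q_4 .
\end{gathered}
\end{equation}
It has exactly one solution with $(q_1q_3,q_4)$ near $0$ (appendix \ref{formulas}). Put $F_Y=q_4/\sqrt\kappa$. The estimators of \cite{PM} use the limits as $\eta\downarrow0$ of
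\[
\xi_Z^\eta(\gamma)=\frac{\im F_Z(\gamma-i\eta)}{\im\cG_{\bar\mu_S}(\gamma-i\eta)},\qquad Z\in\{X,Y\}.
\]
Let $m_X$ and $m_Y$ be the second moments of $\rho_X$ and $\mu_Y$.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold and $N/M\to\alpha\in(0,1]$. Suppose that none of $\rho_X,\mu_Y,\mu_W$ is $\delta_0$ and that $\mu_S$ has no atoms. Then $\mu_S$ has a density, and the following hold for $Z\in\{X,Y\}$.
\begin{enumerate}
\item[(a)] $F_Z$ extends analytically to $\C\setminus\R$. The functions $\xi_Z^\eta$ are continuous, bounded by $K$, and converge $\mu_S$-a.e.\ to a function $\xi_Z$.
\item[(b)] Both $\OR_Z$ and $\MMSE_Z$ converge to $\mathcal E_Z:=m_Z-\int\xi_Z^2\,d\mu_S$.
\item[(c)] If $f$ is bounded and $\mu_S$-a.e.\ continuous, then $\MSE_Z(f)\to\mathcal E_Z+\int(f-\xi_Z)^2d\mu_S$. In particular
\[
\lim_{\eta\downarrow0}\lim_{N\to\infty}\MSE_Z(\xi_Z^\eta)=\lim_{N\to\infty}\MMSE_Z .
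\]
\end{enumerate}
The hypothesis on $\mu_S$ is satisfied whenever $\mu_W$ has no atoms.
\end{theorem}

By (c), one may take $\eta=0$ directly if $\xi_Z$ has a bounded, $\mu_S$-a.e.\ continuous version. With Gaussian noise the theorem covers all bounded $\rho_X,\mu_Y\neq\delta_0$, including the Bernoulli spectra tested in \cite{PM}.

\subsection{Algorithmic nature of the RIE for $Y$}
The system \eqref{FY} does not contain $\mu_Y$. It can be turned into an algorithm that needs no analytic continuation.

\begin{corollary}\label{adapt}
For each integer $d$ there is a polynomial-time estimator $\hat Y_d$, using only $S,\kappa,\alpha$ and finitely many moments of $\rho_X,\mu_W$, such that under the hypotheses of Theorem \ref{main},
\[
\lim_{d\to\infty}\lim_{N\to\infty}\E\|Y-\hat Y_d\|_2^2=\lim_{N\to\infty}\MMSE_Y .
\]
\end{corollary}

\subsection{Many samples}
Now let $Y,W$ have i.i.d.\ $\mathcal N(0,1/N)$ entries and let $M/N\to\infty$. Given $X$, the matrix $H=\frac NMSS^\T$ is a Gaussian sample covariance matrix with population $\Sigma=I+\kappa X^2$. Thus $X^2$ can be estimated consistently, and what remains is to find the signs of the eigenvalues of $X$.

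Call the prior of $X$ \emph{regular} if three conditions hold. First, $X$ satisfies its part of Assumption \ref{ass}. Second, $\rho_X$ has a density $\rho$ that vanishes outside $[-K,K]$ and is continuous almost everywhere. Third, the empirical eigenvalue law $\rho_{X,N}$ satisfies
\begin{equation}\label{reg}
\sum_{k\in\mathbb Z}\big|\rho_{X,N}(I_k)-\rho_X(I_k)\big|\to0\quad\text{in probability},\qquad I_k=[k\ell,(k+1)\ell),
\end{equation}
whenever $\ell=\ell_N\to0$ and $N\ell\to\infty$. Condition \eqref{reg} is elementary for i.i.d.\ eigenvalues and for quantiles. For a shifted GOE matrix it follows from the local semicircle law at the optimal scale \cite{BMP}.

With the convention $0/0=0$, define for $s\ge0$
\[
f_0(1+\kappa s^2)=\xi_0(s)=s\,\frac{\rho(s)-\rho(-s)}{\rho(s)+\rho(-s)},\qquad
\mathcal V=\int_0^\infty\frac{4s^2\rho(s)\rho(-s)}{\rho(s)+\rho(-s)}\,ds,
\]
and put $f_0=0$ below $1$. For $\lambda\sim\rho_X$, the number $\xi_0(s)$ is the mean of $\lambda$ given $|\lambda|=s$, and $\mathcal V$ is the mean conditional variance.

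\begin{theorem}\label{threshold}
Let $Y,W$ be Gaussian, let the prior of $X$ be regular, and let $M/N\to\infty$. For each fixed bounded, a.e.\ continuous $f$, the error of $f(H)$ as an estimator of $X$ has a limit that is at least $\mathcal V$, with equality for $f=f_0$. Moreover:
\begin{enumerate}
\item[(a)] If $M/N^2\to0$, then $\OR_X\to\mathcal V$ and $\MMSE_X\to\mathcal V$.
\item[(b)] If $M/N^2\to\infty$, there is a regular prior with the same $\rho_X$ for which $\MMSE_X\to0$.
\item[(c)] If $M/N^2\to\infty$ and $X=cI+F$, where $0<|c|<2$ and $F$ is a GOE matrix with off-diagonal variance $1/N$, then $\limsup\MMSE_X<\mathcal V$.
\end{enumerate}
\end{theorem}

\begin{remark}
For i.i.d.\ eigenvalues, $\E[X\mid X^2]=f_0(\Sigma)$, so $\MMSE_X\to\mathcal V$ however fast $M/N$ grows. Together with (b), this shows that if $\mathcal V>0$, the limiting spectrum stops determining the MMSE at the order $M\asymp N^2$. We make no claim about the case where $M/N^2$ tends to a positive constant.
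\end{remark}

\section{Counterexamples}\label{examples}
Each example gives two models with the same $\rho_X,\mu_Y,\mu_W$ and different asymptotic MMSEs. We take $\kappa=1$.

\paragraph{No noise.} Let $W=0$ and $YY^\T=I$, so that $SS^\T=X^2$. If $X$ is a GOE matrix, the symmetry $(X,Y)\mapsto(-X,-Y)$ gives $\MMSE_X\to1$, although $\OR_X=0$. If instead $X$ has deterministic eigenvalues with distinct moduli and a semicircular limit, then $X$ is a function of $X^2$ and $\MMSE_X=0$. Here $\mu_S$ has no atoms.

\paragraph{Atoms.} Let $M=N$ and $0<\epsilon<1/36$. Let $X$ be a projection of rank $\lfloor N/2\rfloor$. Let $Y$ and $W$ each have $\lfloor\epsilon N\rfloor$ singular values equal to $1$. The other singular values are $0$ for $W$ and $\delta_N\to0$ for $Y$.

If $\delta_N>0$, then $S-\delta_NXO$ has rank at most $2\epsilon N$ for some orthogonal $O$. Hence $\Delta=\delta_N^{-2}SS^\T-X$ has rank at most $4\epsilon N$. The eigenprojection of $\delta_N^{-2}SS^\T$ at $1$ agrees with $X$ on $\ker\Delta\cap\ker X$ and on $\ker\Delta\cap{\rm ran}\,X$. Therefore $\MMSE_X\le8\epsilon$.

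If $\delta_N=0$, then $S$ has rank at most $2\epsilon N$, and by equivariance the posterior mean acts on $\ker S^\T$ as a scalar. Intersecting this kernel with $\ker X$ and with ${\rm ran}\,X$ gives $\MMSE_X\ge\frac14-\epsilon-o(1)$.

In both examples the limit of $\MSE_X(f)$, for bounded continuous $f$, is the same in the two models. It is therefore bounded away from the MMSE of the easier one.

\section{Proof of Theorem \ref{main}}\label{proof}
Conditioning on the three norms being at most $K$ preserves independence and invariance. It changes $\OR_Z$ and $\MSE_Z(f)$ by $o(1)$. By \eqref{sand}, we may thus assume that the norms are always at most $K$.

\subsection{The limiting algebra}
View $X,Y,W$ as blocks of $(N+M)\times(N+M)$ matrices. Their joint moments converge in probability to those of elements
\[
x=p_1xp_1,\qquad y=p_1yp_2,\qquad w=p_1wp_2
\]
of a von Neumann algebra $\cM$ with a faithful normal tracial state $\tau$. Here $p_1,p_2$ are complementary projections, $\tau(p_1)=\alpha\tau(p_2)$, and $x,y,w$ are free with amalgamation over $\cD=\C p_1+\C p_2$. This is the asymptotic freeness of rectangular matrices \cite{BG}. The limit is the same for orthogonal and unitary Haar matrices, as one sees by integrating them out one at a time \cite{CSn}.

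Let $\mathcal A$ be the $*$-algebra generated by $\cD,x,y,w$ and let $\overline{\mathcal A}$ be its norm closure. We take $\cM$ to be generated by $\mathcal A$. Let $\tau_1$ be the normalized trace of $p_1\cM p_1$, and put
\[
s_0=\sqrt\kappa\,xy,\qquad s=s_0+w,\qquad h=s+s^*,\qquad \hat w=w+w^* .
\]
Then $\tau_1(s_0s_0^*)=\kappa m_Xm_Y>0$. The law of $|s^*|$ under $\tau_1$ is $\mu_S$. The law $\mu_h$ of $h$ under $\tau$ is a mixture of $\bar\mu_S$ and $\delta_0$.

The algebra acts on $L^2(\cM,\tau)$ by left multiplication. This space is the orthogonal sum of $\cD$ and the spaces of reduced words. The letters of a reduced word are centered over $\cD$ and alternate between $\cM_0=W^*(\cD,x,y)$ and $\cM_w=W^*(\cD,w)$.

Let $D$ be the projection onto the words whose last letter is in $\cM_w$, and let $e_\cD$ be the projection onto $\cD$. The algebra $\cM_0$ preserves the range of $D$, and $\cM_w$ preserves the range of $D+e_\cD$. Hence $[D,a]=0$ for $a\in\cM_0$, and $[D,a]=[a,e_\cD]$ for $a\in\cM_w$. In particular $[D,a]$ has finite rank for every $a\in\mathcal A$.

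Let $e$ be the projection onto $\C1$, so that $e_\cD=\sum_ip_iep_i/\tau(p_i)$. Then
\begin{equation}\label{comm}
[D,h]=\sum_{i=1}^2\frac{\hat wp_i\,e\,p_i-p_i\,e\,p_i\hat w}{\tau(p_i)}=:\sum_{k=1}^4a_k\,e\,b_k,\qquad a_k,b_k\in\mathcal A .
\end{equation}

\subsection{Transversal energies}
A \emph{$\lambda$-eigenvector} is a vector $\psi\ne0$, in any unital $*$-representation of $\overline{\mathcal A}$, with $h\psi=\lambda\psi$. For two of them, possibly in different representations, put
\[
J(\psi,\psi')=\sum_k\overline{a_k^*\psi}\otimes b_k\psi'
=\sum_{i=1}^2\frac{\overline{p_i\hat w\psi}\otimes p_i\psi'-\overline{p_i\psi}\otimes p_i\hat w\psi'}{\tau(p_i)} .
\]
The bar denotes the conjugate Hilbert space. If $\phi,\phi'$ are the positive functionals given by $\psi,\psi'$, then
\[
\|J(\psi,\psi')\|^2=Q(\phi,\phi'):=\sum_{k,l}\phi(a_ka_l^*)\,\phi'(b_l^*b_k).
\]
Call $\lambda\in\R$ \emph{transversal} if $J(\psi,\psi')\ne0$ for all $\lambda$-eigenvectors $\psi,\psi'$. By the GNS construction, this means that $Q(\phi,\phi')>0$ for all nonzero positive functionals that vanish on $(h-\lambda)^2$. Call the model \emph{flat} if $\alpha=1$ and both $s_0s_0^*$ and $ww^*$ are multiples of $p_1$.

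\begin{lemma}\label{trans}
If the model is not flat, all but countably many $\lambda$ are transversal. If $\mu_W$ has no atoms, neither has $\mu_S$.
\end{lemma}
\begin{proof}
We first record a fact about free self-adjoint elements $a,b$. If they have a common eigenvector in a representation of $C^*(a,b)$, with eigenvalues $t,t'$, then
\begin{equation}\label{atoms}
\mu_a\{t\}+\mu_b\{t'\}\ge1 .
\end{equation}
Otherwise, the spectral projections $P,P'$ of small neighbourhoods of $t,t'$ have traces with sum less than $1$. Free projections with this property satisfy $\|PP'\|<1$ \cite{VDN}. Continuous bump functions then give $\|f(a)g(b)\|<1$ with $f(t)=g(t')=1$, which contradicts the existence of the eigenvector.

Suppose that $\lambda\ne0$ and $J(\psi,\psi')=0$. Write $u=p_1\psi'$ and $v=p_2\psi'$. From $sv=\lambda u$ and $s^*u=\lambda v$ we get $\|u\|=\|v\|$, and we normalize this to $1$. In the same way both components of $\psi$ are nonzero. The two summands of $J$ are orthogonal, so each vanishes. This forces $wv=cu$ and $w^*u=c'v$ for some scalars, and $c'=\bar c$ because $\langle u,wv\rangle=\langle w^*u,v\rangle$. Consequently
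\begin{equation}\label{three}
ww^*u=|c|^2u,\qquad s_0s_0^*u=|\lambda-c|^2u,\qquad s_0w^*u=\bar c(\lambda-c)u .
\end{equation}

The matrices $\sqrt\kappa XY$ and $W$ are independent and bi-invariant. They are therefore distributed as $AV_1$ and $BV_2$, where $A,B\ge0$ are conjugation invariant, $V_1,V_2$ are uniform matrices with orthonormal rows, and all four are independent. The square matrix $V_1V_2^\T$ is bi-invariant, so it is a positive invariant matrix times an independent Haar matrix. By asymptotic freeness \cite{CSn}, the triple $(s_0s_0^*,ww^*,s_0w^*)$ has the $*$-distribution of $(a^2,b^2,akob)$. Here $a,b,k,o$ are free, $a$ and $b$ are positive and nonzero, $o$ is a Haar unitary, $0\le k\le1$, and $k^2$ has trace $\alpha$.

The traces are faithful, so the two triples generate isomorphic $C^*$-algebras. Extend the state given by $u$ to $C^*(a,b,k,o)$, and write $u$ again for its GNS vector. Then \eqref{three} still holds, so $bu=|c|u$ and $au=|\lambda-c|u$.

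If $c=0$, then \eqref{atoms} gives $\mu_a\{|\lambda|\}\ge1-\mu_b\{0\}>0$. If $c=\lambda$, it shows likewise that $|\lambda|$ is an atom of $\mu_b$. These cases account for countably many $\lambda$.

For any other $c$, the last equation of \eqref{three} gives $|\langle ku,ou\rangle|=1$. Hence $ku=u$, and $u$ is an eigenvector of $o$ and so of $o+o^*$. The law of $o+o^*$ has no atoms. By \eqref{atoms}, $a$ and $b$ are scalars and $k=1$. Thus $\alpha=1$ and the model is flat.

For the second claim, let $\lambda$ be an atom of $\mu_S$ and let $P=1_{\{\lambda\}}(h)$. Then $P[D,h]P=0$, that is, $\sum_kPa_k\otimes b_kP=0$. So $J(\psi,\psi')=0$ for all $\psi,\psi'\in PL^2(\cM)$. If $\lambda\ne0$, then \eqref{three} gives an eigenvector of $ww^*$ in $p_1L^2(\cM)$, so $\mu_W$ has an atom. If $\lambda=0$, then $Pp_1\neq0$, and $Pp_2\ne0$ because $\alpha\le1$. Taking $\psi=Pp_2$ and $\psi'=Pp_1$ gives $w^*\psi'=0$, with the same conclusion.
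\end{proof}

\subsection{Conserved quantities}
\begin{lemma}\label{density}
The law $\mu_h$ has a bounded density near every transversal $\lambda$.
\end{lemma}
\begin{proof}
If not, there are intervals $I_n$, with endpoints tending to $\lambda$, such that $\mu_h(I_n)/|I_n|\to\infty$. Let $P_n=1_{I_n}(h)$ and $\phi_n=\tau(P_n\,\cdot\,)/\mu_h(I_n)$. The operator $P_n[D,h]P_n$ has rank at most $4$. Its norm is at most $|I_n|$, as one sees by subtracting the midpoint of $I_n$ from $h$. By \eqref{comm}, its squared Hilbert--Schmidt norm is $\mu_h(I_n)^2Q(\phi_n,\phi_n)$. Hence $Q(\phi_n,\phi_n)\to0$. A weak$^*$ limit point $\phi$ is a state of $\overline{\mathcal A}$ with $\phi((h-\lambda)^2)=0$ and $Q(\phi,\phi)=0$. This contradicts transversality.
\end{proof}

\begin{lemma}\label{commutant}
Suppose that the model is not flat and that $\mu_S$ has no atoms. Then every element of $p_1\cM p_1$ that commutes with $ss^*$ is a function of $ss^*$.
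\end{lemma}
\begin{proof}
It suffices to treat a projection $P_0$. Let $s=|s^*|v_s$ be the polar decomposition, where $v_sv_s^*=p_1$. The projection $P=P_0+v_s^*P_0v_s$ commutes with $h$ and is orthogonal to $\ker h$. Write $\cE_{W^*(h)}P=f(h)$. We will show that $f(1-f)=0$ holds $\mu_h$-a.e. This gives $\|P-f(h)\|_2^2=\int f(1-f)\,d\mu_h=0$, so that $P_0=p_1f(h)p_1$ is a function of $ss^*$.

Let $I$ be a bounded open interval on which $\mu_h$ has a bounded density $\varrho$. Put $P_1=P1_I(h)$ and $P_2=(1-P)1_I(h)$. For $j=1,2$ and $c\in\overline{\mathcal A}$, the measure $B\mapsto\tau(P_j1_B(h)c)$ has a density $\lambda\mapsto\phi^j_\lambda(c)$ bounded by $\|c\|\varrho$. Since $\overline{\mathcal A}$ is separable, we can choose the densities so that, for a.e.\ $\lambda$, $\phi^j_\lambda$ is a positive functional vanishing on $(h-\lambda)^2$. Note that $\phi^1_\lambda(1)=f\varrho$ and $\phi^2_\lambda(1)=(1-f)\varrho$.

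For $c,c'\in\mathcal A$ define
\[
\psi_t=e^{-ith}P_1c,\qquad \psi_t'=e^{-ith}P_2c',\qquad \Phi(t)=\langle\psi_t,D\psi_t'\rangle .
\]
We claim that $\Phi(t)\to0$ as $|t|\to\infty$. Since $P\psi_t=\psi_t$ and $P\psi'_t=0$, we have $\Phi(t)=\langle\psi_t,[P,D]\psi'_t\rangle$. The vectors $\psi_t,\psi'_t$ are elements of $\cM$ of norm at most $\|c\|,\|c'\|$. So for every $P'\in\mathcal A$,
\[
\big|\Phi(t)-\langle\psi_t,[P',D]\psi'_t\rangle\big|\le2\|c\|\,\|c'\|\,\|P-P'\|_2 .
\]
The operator $[P',D]$ has finite rank, and $\psi'_t\to0$ weakly by the Riemann--Lebesgue lemma. As $\mathcal A$ is dense in $L^2(\cM)$, the claim follows.

On the other hand, \eqref{comm} gives
\[
\Phi'(t)=-i\langle\psi_t,[D,h]\psi'_t\rangle
=-i\sum_k\int_Ie^{it\lambda}\phi^1_\lambda(a_kc^*)\,d\lambda\int_Ie^{-it\lambda}\phi^2_\lambda(c'b_k)\,d\lambda .
\]
The densities are square integrable. Integrating over $t\in\R$ and using Plancherel's theorem, we find
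\[
\int_I\sum_k\phi^1_\lambda(a_kc^*)\,\phi^2_\lambda(c'b_k)\,d\lambda=0 .
\]
Take $c=a_l$ and $c'=b_l^*$, and sum over $l$. This gives $\int_IQ(\phi^1_\lambda,\phi^2_\lambda)\,d\lambda=0$. Since $Q\ge0$, one of $\phi^1_\lambda,\phi^2_\lambda$ is zero at a.e.\ transversal $\lambda\in I$, and there $f(1-f)\varrho^2=0$.

By Lemmas \ref{trans} and \ref{density}, $\mu_h$-a.e.\ $\lambda\neq0$ is transversal, and countably many intervals $I$ cover the transversal points. If $0$ is an atom of $\mu_h$, then $f(0)=0$. This completes the proof.
\end{proof}

Define functions $\xi_X,\xi_Y$ by conditional expectation in $(p_1\cM p_1,\tau_1)$:
\begin{equation}\label{xi}
\xi_X(|s^*|)=\cE_{W^*(ss^*)}\,x,\qquad \xi_Y(|s^*|)=\cE_{W^*(ss^*)}\,yv_s^* .
\end{equation}
They are bounded by $K$, and they are real because the matrices are real. Appendix \ref{formulas} shows that they are the functions of Theorem \ref{main}(a).

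\begin{proposition}\label{erg}
Under the hypotheses of Theorem \ref{main}, $\mu_S$ has a density. For $b=x$ and for $b=\re(ys^*)$, the averages
\[
\frac1T\int_0^Te^{it\,ss^*}\,b\,e^{-it\,ss^*}dt
\]
converge in $L^2$, as $T\to\infty$, to $\xi_X(|s^*|)$ and to $|s^*|\,\xi_Y(|s^*|)$ respectively.
\end{proposition}
\begin{proof}
By the mean ergodic theorem, the averages converge to a bounded element that commutes with $ss^*$. It has the same conditional expectation onto $W^*(ss^*)$ as $b$. So it suffices to show that the limit is a function of $ss^*$. If the model is not flat, this is Lemma \ref{commutant}, and the density comes from Lemmas \ref{trans} and \ref{density}.

In the flat case write $s_0s_0^*=r_0^2$ and $ww^*=r_1^2$ with numbers $r_0,r_1>0$. Then $x$ is invertible and $yy^*$ is a multiple of $x^{-2}$. As $x$ and $yy^*$ are free, $x^2$ and $yy^*$ are scalars. The matrix $YW^\T$ is bi-invariant and independent of $X$, so $o=s_0w^*/(r_0r_1)$ is a Haar unitary free from $x$. We have
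\[
ss^*=r_0^2+r_1^2+2r_0r_1\re o,\qquad ys^*=\kappa^{-1/2}x^{-1}(r_0^2+r_0r_1o),
\]
and in particular $\mu_S$ has a density. In a tracial free product, an element that commutes with a diffuse subalgebra of one component lies in that component \cite{Popa}. Hence the two limits lie in $W^*(o)$. Averaging does not change $\cE_{W^*(o)}b$, so they equal $\tau_1(x)$ and $\kappa^{-1/2}\tau_1(x^{-1})(r_0^2+r_0r_1\re o)$. Both are functions of $ss^*$.
\end{proof}

\subsection{Oracle coefficients and optimal errors}
We prove (c) first. Let $f$ be an even polynomial if $Z=X$, and an odd polynomial if $Z=Y$. The estimator is then a polynomial in $S$ and $S^\T$. Convergence of moments and \eqref{xi} give
\[
\MSE_Z(f)\to m_Z-2\int f\xi_Z\,d\mu_S+\int f^2d\mu_S=\mathcal E_Z+\int(f-\xi_Z)^2d\mu_S .
\]
Both classes of polynomials are dense in $L^2(\mu_S)$, because $\mu_S\{0\}=0$. If $f$ is bounded and $\mu_S$-a.e.\ continuous and $g$ is a polynomial, the squared distance between their estimators is $\frac1N\sum_i(f-g)^2(\gamma_i)$. Its expectation tends to $\int(f-g)^2d\mu_S$. This proves (c).

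For (b), let $f$ be continuous. Conjugation by $e^{itSS^\T}$ does not change diagonal entries in the basis $(u_i)$. So for every $T$,
\[
\frac1N\sum_i\big(u_i^\T Xu_i-f(\gamma_i)\big)^2\le
\Big\|\frac1T\int_0^Te^{itSS^\T}Xe^{-itSS^\T}dt-f\big(\sqrt{SS^\T}\big)\Big\|_2^2 .
\]
For fixed $T$, the right side converges to its counterpart in $p_1\cM p_1$, by uniform polynomial approximation. Now let $T\to\infty$. Proposition \ref{erg} gives
\[
\limsup_N\E\frac1N\sum_i\big(u_i^\T Xu_i-f(\gamma_i)\big)^2\le\int(\xi_X-f)^2d\mu_S .
\]
The matrix $\frac12(YS^\T+SY^\T)$ has diagonal entries $\gamma_iu_i^\T Yv_i$, so the same argument gives
\[
\limsup_N\E\frac1N\sum_i\gamma_i^2\big(u_i^\T Yv_i-f(\gamma_i)\big)^2\le\int\gamma^2(\xi_Y-f)^2d\mu_S .
\]
Choose continuous $f_n\to\xi_Z$ in $L^2(\mu_S)$ with $|f_n|\le K$. For $Z=Y$, treat separately the indices with $\gamma_i\le\epsilon$. They contribute at most $4K^2\mu_S[0,\epsilon]$ to the unweighted sum in the limit, and this vanishes with $\epsilon$. For both factors we obtain
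\[
\lim_n\limsup_N\E\frac1N\sum_i\big(d_i^*-f_n(\gamma_i)\big)^2=0 .
\]
Together with \eqref{sand} and (c), this proves (b). \qed

\begin{remark}
Outside the flat case, the form of the signal was used only through its bi-invariance and the fact that $s_0\neq0$. So (b) and (c), with $\xi$ defined by \eqref{xi}, hold for every factor of a deep product $S=X_1\cdots X_LY+W$ with independent invariant symmetric $X_l$. The hypotheses are those of Theorem \ref{main} for each matrix, and in addition that $\mu_W$ is not a point mass.
\end{remark}

\appendix
\section{Identification of the explicit RIEs}\label{formulas}
Let $G=(z-h)^{-1}$. Then $\cE_\cD G=q_1p_1+q_2p_2$. Since $p_1Gp_1=z(z^2-ss^*)^{-1}$ and $p_2Gp_1=s^*(z^2-ss^*)^{-1}$, definition \eqref{xi} gives
\begin{equation}\label{st}
\tau_1(xGp_1)=\int\frac{\xi_X(|t|)}{z-t}\,d\bar\mu_S(t),\qquad
\tau_1(yGp_1)=\int\frac{{\rm sgn}(t)\,\xi_Y(|t|)}{z-t}\,d\bar\mu_S(t).
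\end{equation}
We show below that these functions equal $F_X$ and $F_Y$ for large $|z|$. Then $\xi_Z^\eta$ is a weighted average of the even or odd extension of $\xi_Z$, so it is bounded by $K$. It converges to $\xi_Z$ $\mu_S$-a.e.\ by Fatou's theorem on Poisson integrals. This proves Theorem \ref{main}(a).

\subsection{Resolvent relation}
Let $a$ be free from an algebra $\mathcal N$ over $\mathcal B\subset\mathcal N$, and let $R_a$ be its $\mathcal B$-valued R-transform. Its $\mathcal N$-valued R-transform is then $R_a\circ\cE_{\mathcal B}$ \cite{NSS}. For $c\in\mathcal N$ of small norm, the moment--cumulant formula therefore reads
\begin{equation}\label{sub}
\cE_{\mathcal N}\big[a(1-ca)^{-1}\big]=R(1-cR)^{-1},\qquad R=R_a\big(\cE_{\mathcal B}[(1-ca)^{-1}c]\big).
\end{equation}
Taking $c=V^*\omega^{-1}V$ with $V,\omega\in\mathcal N$ gives $\cE_{\mathcal N}(\omega-VaV^*)^{-1}=(\omega-VRV^*)^{-1}$.

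We compute $R_{\hat w}$ over $\cD$. For large $z_1,z_2$ and $n=\mathcal M_{\mu_W}(1/(z_1z_2))$, the expectation of $(z_1p_1+z_2p_2-\hat w)^{-1}$ has components $g_1=(1+n)/z_1$ and $g_2=(1+\alpha n)/z_2$. By \eqref{rect}, $n=\mathcal C_{\mu_W}(g_1g_2)$. Hence
\begin{equation}\label{Rw}
R_{\hat w}(g_1p_1+g_2p_2)=\mathcal C_{\mu_W}(g_1g_2)\Big(\frac{p_1}{g_1}+\frac{\alpha p_2}{g_2}\Big),
\end{equation}
and the same formula with $\mu_Y$ holds for $\hat y=y+y^*$. Applying \eqref{sub} to $a=\hat w$ and $\mathcal N=\cM_0$ gives
\[
\tilde G:=\cE_{\cM_0}G=(\omega-s_0-s_0^*)^{-1},\qquad \omega=\omega_1p_1+\omega_2p_2,\quad\omega_1=z-\zeta_1,\quad\omega_2=z+O(1/z).
\]
In \eqref{st} we may replace $G$ by $\tilde G$.

\subsection{The estimator of $X$}
Take $a=\hat y$, $\mathcal N=W^*(\cD,x)$ and $V=\sqrt\kappa x+p_2$, so that $VaV^*=s_0+s_0^*$. Then $\cE_\cD[V^*\tilde GV]=g_3p_1+q_2p_2$ with $g_3=\kappa\tau_1(x\tilde Gx)$. By \eqref{sub} and \eqref{Rw},
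\[
\cE_{\mathcal N}[p_1\tilde Gp_1]=(z-\zeta_1-\kappa\zeta_3x^2)^{-1}p_1,\qquad \zeta_3=\mathcal C_{\mu_Y}(q_2g_3)/g_3 .
\]
Multiplying by $z-\zeta_1-\kappa\zeta_3x^2$ and taking the trace gives $\chi=\zeta_3g_3$. So this $\zeta_3$ is the one of section \ref{results}. Finally
\[
\tau_1(x\tilde Gp_1)=\int\frac{t}{z-\zeta_1-\kappa\zeta_3t^2}\,d\rho_X(t),
\]
which is \eqref{FX} after a partial fraction decomposition.

\subsection{The estimator of $Y$}
Absorb $\sqrt\kappa$ into $y$, and work in $M_2(p_1\cM p_1)$ over $\mathcal B=M_2(\C)$. Put
\[
\varsigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad a=\varsigma\otimes x,\qquad c={\rm diag}\big(\omega_1^{-1},\,\omega_2^{-1}yy^*\big).
\]
Since $x$ and $yy^*$ are free, $a$ is free from $\mathcal N=M_2(W^*(yy^*))$ over $\mathcal B$. The row $V=(p_1\ \ y^*)$ satisfies $VaV^*=s_0+s_0^*$ and $V^*\omega^{-1}V=c$. Hence $\Gamma:=(1-ca)^{-1}c=V^*\tilde GV$, and
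\[
\Theta:=\cE_{\mathcal B}\Gamma=\begin{pmatrix}q_1&q_4\\q_4&q_3\end{pmatrix},\qquad q_4=\tau_1(yGp_1),\quad q_3=\tau_1(yGy^*).
\]
The matrix $\Theta$ is symmetric because the finite resolvents are. We have $R=R_a(\Theta)=\varsigma\,\mathcal R_{\rho_X}(\Theta\varsigma)$, and $\Theta\varsigma$ has eigenvalues $q_4\pm\sqrt{q_1q_3}$. So the first row of $R$ is $(\beta_1-\zeta_1,\ \beta_4)$, with $\beta_1,\beta_4$ as in \eqref{FY}.

By \eqref{sub}, $(1-cR)\,\cE_{\mathcal N}\Gamma=c$. The first row of $c$ is scalar. Applying $\cE_{\mathcal B}$ to the first row of this identity gives the last two equations of \eqref{FY}.

For uniqueness, put $q_0=q_1q_3$ and $\beta_0=(\mathcal R_+-\mathcal R_-)/(2\sqrt{q_0})$. Both $\beta_0$ and $\beta_4$ are analytic in $(q_0,q_4)$ near $0$, and \eqref{FY} is equivalent to
\[
\beta_0q_0+\beta_4q_4=\chi,\qquad(1+\beta_4q_4)q_4-\beta_4q_0=0 .
\]
At the origin, $\beta_0$ is the variance of $\rho_X$ and $\beta_4$ is its mean. The Jacobian determinant is therefore $m_X>0$. So the small solution is unique, and $q_4$ is an analytic function of $\chi$ that depends only on $\rho_X$.

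\subsection{Proof of Corollary \ref{adapt}}
Let $g_d$ be the projection of $\xi_Y$ in $L^2(\mu_S)$ onto the span of $\gamma,\gamma^3,\dots,\gamma^{2d+1}$. The Gram matrix of these functions consists of moments of $\mu_S$, and it is invertible because $\mu_S$ has infinite support. By \eqref{st}, the numbers $\int\gamma^{2k+1}\xi_Y\,d\mu_S$ are the Laurent coefficients of $F_Y$ at infinity. By the previous paragraph, each is a polynomial in the moments of $\mu_S$, whose coefficients depend only on $\kappa,\alpha$ and finitely many moments of $\rho_X,\mu_W$.

Solve the normal equations with the empirical moments of the $\gamma_i$ in place of those of $\mu_S$, and return zero if they are singular. Clip the resulting polynomial to $[-d,d]$ and let $\hat Y_d$ be the corresponding RIE. The coefficients of the polynomial converge in probability to those of $g_d$. For $d\ge K$, Theorem \ref{main}(c) shows that the limiting error lies between $\mathcal E_Y$ and $\mathcal E_Y+\int(g_d-\xi_Y)^2d\mu_S$. The last term tends to zero as $d\to\infty$. \qed

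\section{Proof of Theorem \ref{threshold}}\label{large}
In this appendix $\alpha=N/M\to0$. All estimators of $X$ constructed below have bounded norm, so as in section \ref{proof} we may ignore the event $\|X\|>K$. Let $X=\sum_j\lambda_jx_jx_j^\T$ and $\sigma_j=1+\kappa\lambda_j^2$, and let $H=\sum_i\hat\sigma_iu_iu_i^\T$. Write $\varrho$ for the limiting spectral density of $\Sigma$, and put
\[
r(t)=t-\xi_0(|t|),\qquad R=r(X)=X-f_0(\Sigma),\qquad
\Pi=\frac1N\sum_{i,j}(u_i^\T x_j)^2\,\delta_{(\hat\sigma_i,\sigma_j)} .
\]
For every $f$,
\begin{equation}\label{ov}
\|f(H)-f(\Sigma)\|_2^2=\int\big(f(\hat\sigma)-f(\sigma)\big)^2d\Pi .
\end{equation}
Since $\E[\|H-\Sigma\|_2^2\mid X]=O(\alpha)$, the measure $\Pi$ converges weakly in probability to a copy of $\varrho$ on the diagonal. So \eqref{ov} tends to zero for bounded, a.e.\ continuous $f$, and the error of $f(H)$ tends to $\mathcal V+\int(f-f_0)^2\varrho$. This is the first assertion of the theorem.

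In sections \ref{Bres}--\ref{Bfro} we condition on $X$. Each argument there uses \eqref{reg} for a single sequence $\ell_N$. By passing to subsequences, we may assume that this convergence and the weak convergence of $\rho_{X,N}$ hold almost surely. Constants $C$ depend only on $K$ and $\kappa$.

\subsection{Resolvent relations}\label{Bres}
Let $z=E-i\eta$ with $0<\eta\le1$ and $E\in\mathcal I=[\frac12,\,2+\kappa K^2]$. Put
\[
G=(z-H)^{-1},\qquad m=\E\tr G,\qquad n=\E\tr HG=zm-1,\qquad G_\bullet=\big(z-(1+\alpha n)\Sigma\big)^{-1}.
\]
We have $\im n\ge0$, so $G_\bullet$ exists. We also use the parameters
\[
\theta=\frac\alpha\eta,\qquad \varepsilon=\frac{\sqrt\theta\,(1+\theta)}{N\eta},\qquad
a=\eta\,\E\|G\|_2^2=\im m,\qquad b=\eta\|G_\bullet\|_2^2 .
\]
From $\im G_\bullet=(\eta+\alpha\im n\,\Sigma)|G_\bullet|^2$ and $\Sigma\ge I$ we get
\begin{equation}\label{b}
b\le\frac{\im\tr G_\bullet}{1+\theta\im n}.
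\end{equation}
The function $m$ is the Stieltjes transform of a probability measure. The weak $L^1$ bound for the Hilbert transform therefore gives, for all $\Lambda>0$ and uniformly in $\eta$,
\begin{equation}\label{weak}
\big|\{E:|m|>\Lambda\}\big|\le C/\Lambda .
\end{equation}

\begin{lemma}\label{stein}
For every deterministic matrix $A$ with $\|A\|\le1$,
\begin{align}
{\rm Var}(\tr AG)&\le Ca\,\theta/(N\eta)^2,\label{s0}\\
|\E\tr A(G-G_\bullet)|&\le C\varepsilon(1+a)\sqrt b .\label{s1}
\end{align}
Moreover,
\begin{equation}\label{s2}
\eta\,|\E\tr RGRG^*|\le C\sqrt{ab}\,\Big(1+\theta\,\big(\E|\im(z\tr RG)|^2\big)^{1/2}+\varepsilon(1+\sqrt a)\Big).
\end{equation}
\end{lemma}
\begin{proof}
Write $H=BB^\T$, where $B=\Sigma^{1/2}Z/\sqrt M$ and $Z$ has standard Gaussian entries. Each of $\|G\|$, $\|HG\|$ and $\|GB\|$ is at most $C/\eta$. The gradient of $\tr AG$ with respect to $Z$ is $N^{-1}M^{-1/2}\Sigma^{1/2}G(A+A^\T)GB$. Its expected squared Frobenius norm is at most $Ca/(NM\eta^3)$. The Gaussian Poincar\'e inequality gives \eqref{s0}.

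If a matrix function $F(H)$ has differential $dF=\sum_kP_k\,dH\,Q_k$, Gaussian integration by parts gives
\[
\E[HF]=\Sigma\,\E\Big[F+\sum_k\big(\alpha\tr(HP_k)\,Q_k+M^{-1}P_k^\T HQ_k\big)\Big].
\]
Apply this to $G$, for which $dG=G\,dH\,G$, and to $F=GRG^*$, for which $dF=G\,dH\,F+F\,dH\,G^*$. With $\nu=\tr HG-n$ we obtain
\begin{align*}
\E G&=G_\bullet+G_\bullet\Sigma\,\E\big[\alpha\nu G+M^{-1}GHG\big],\\
\E F&=G_\bullet R\,\E G^*+G_\bullet\Sigma\,\E\big[\alpha\nu F+\alpha\tr(HF)G^*+M^{-1}(GHF+F^\T HG^*)\big].
\end{align*}
Take the trace of the first line against $A$ and of the second against $R$. In each term, bound $G_\bullet$ and one factor $G$ or $G^*$ in $\|\cdot\|_2$, which costs $\sqrt{ab}/\eta$, and bound the other matrix factors in operator norm. Then \eqref{s1} and \eqref{s2} follow from Cauchy--Schwarz and the relations
\[
\E|\nu|^2\le\frac{Ca\theta}{(N\eta)^2},\qquad \frac1{M\eta^2}=\frac\theta{N\eta},\qquad
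\eta\tr HF=\im(z\tr RG). \qedhere
\]
\end{proof}

\subsection{Fewer than $N^2$ samples}
Fix $\theta\ge1$ and put $\eta=\alpha/\theta$. Since $M/N^2\to0$, we have $N\eta\to\infty$ and $\varepsilon\to0$. A residue computation gives
\begin{equation}\label{diag}
\frac\eta\pi\int_\R\tr RGRG^*\,dE=\frac1N\sum_{i,j}\frac{4\eta^2\,(u_i^\T Ru_j)^2}{(\hat\sigma_i-\hat\sigma_j)^2+4\eta^2}\ge\frac1N\sum_i(u_i^\T Ru_i)^2 .
\end{equation}
We claim that, in Lebesgue measure on $\mathcal I$,
\begin{equation}\label{claim}
\im\tr G_\bullet\to\pi\varrho(E),\qquad \im(z\tr RG_\bullet)\to0 .
\end{equation}

Let $\varphi$ be $1$ or $r$, and let $\nu_N=\frac1N\sum_j\varphi(\lambda_j)\delta_{\sigma_j}$. Its weak limit $\nu_\infty$ has density $\varrho$ if $\varphi=1$. If $\varphi=r$, it is zero by the definition of $\xi_0$. Let $\mathcal P_y$ be the Poisson kernel of width $y$, and apply \eqref{reg} with $1/N\ll\ell\ll\eta$. Moving mass within the cells $I_k$ changes $\nu_N*\mathcal P_{\eta/2}$ by $O(\ell/\eta)$ in $L^1$. Also $\sum_k\rho_X(I_k)\,{\rm osc}_{I_k}\varphi\to0$, because $\varphi$ is bounded on $[-K,K]$ and $\rho_X$-a.e.\ continuous. Hence $\Delta_N=(\nu_N-\nu_\infty)*\mathcal P_{\eta/2}$ tends to zero in $L^1$.

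By \eqref{weak}, it suffices to prove \eqref{claim} on the set where $|m|\le\Lambda$, for fixed $\Lambda$. There $G_\bullet=(1+\alpha n)^{-1}(\omega-\Sigma)^{-1}$, where $\omega=z/(1+\alpha n)=:E'-i\eta'$. For large $N$ we have $\eta'\ge\frac34\eta$ and $|\omega-z|=O(\eta)$, with constants depending on $\Lambda$ and $\theta$. Comparing Poisson kernels gives
\[
|(\nu_N-\nu_\infty)*\mathcal P_{\eta'}(E')|\le O(1)\,\big(|\Delta_N|*\mathcal P_\eta\big)(E),
\]
and the right side tends to zero in $L^1$. By Fatou's nontangential limit theorem, $\nu_\infty*\mathcal P_{\eta'}(E')$ tends a.e.\ to the density of $\nu_\infty$ at $E$. This identifies the limit of $\im\tr\varphi(X)(\omega-\Sigma)^{-1}=\pi\,\nu_N*\mathcal P_{\eta'}(E')$. By Cauchy--Schwarz, the trace itself is $O(\eta^{-1/2})$ in measure. So the factors $(1+\alpha n)^{-1}=1+O(\eta)$ and $z=E+O(\eta)$ may be replaced by $1$ and $E$. This proves \eqref{claim}.

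By \eqref{weak}, \eqref{b} and \eqref{claim}, $a$ and $b$ are bounded in measure. Then \eqref{s0} and \eqref{s1} give, in measure on $\mathcal I$,
\[
a\to\pi\varrho,\qquad \im n\to\pi E\varrho,\qquad \E|\im(z\tr RG)|^2\to0 .
\]
Since $E\geq\frac12$, \eqref{b} now gives $b\le2/\theta+o(1)$. By \eqref{s2},
\[
\eta\,|\E\tr RGRG^*|\le C\sqrt{\varrho/\theta}+o(1)\qquad\text{in measure on }\mathcal I .
\]
On all of $\R$ the left side is at most $Ca$. Since $\int_\R a=\pi=\pi\int_{\mathcal I}\varrho$, Scheff\'e's lemma shows that $a\to\pi\varrho$ in $L^1(\R)$. We may therefore integrate, and \eqref{diag} gives
\[
\limsup_N\E\frac1N\sum_i(u_i^\T Ru_i)^2\le C\theta^{-1/2}.
\]
As $\theta$ is arbitrary, the limit is zero. Finally $X=R+f_0(\Sigma)$ and $\|f_0(\Sigma)-f_0(H)\|_2\to0$, so $\E\frac1N\sum_i(u_i^\T Xu_i-f_0(\hat\sigma_i))^2\to0$. Part (a) follows from \eqref{sand}.

\subsection{More than $N^2$ samples}\label{Bfro}
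\begin{lemma}\label{frozen}
If the prior is regular and $M/N^2\to\infty$, then $\E\,\Pi\{|\hat\sigma-\sigma|>\epsilon/N\}\to0$ for every $\epsilon>0$.
\end{lemma}
\begin{proof}
Take $\eta=1/N$, so that $\theta=N^2/M\to0$ and eventually $\varepsilon\le2\sqrt\theta$. Let $G_0=(z-\Sigma)^{-1}$, $a_0=\im\tr G_0$ and $A=\eta^2|G_0|^2$. The semigroup property of the Poisson kernel gives
\begin{equation}\label{echo}
\frac2\pi\int_\R\im\tr AG\,dE=\int\frac{4\,d\Pi}{N^2(\hat\sigma-\sigma)^2+4},\qquad \frac2\pi\int_\R\im\tr AG_0\,dE=1 .
\end{equation}
It suffices to show that the expectation of the first quantity is at least $1-o(1)$.

Put $L=\min(\theta^{-1/100},\sqrt N)$. Let $\mathcal J$ be the set of $E\in\mathcal I$ with $|m|\le L^3$ and $a_0\le L^3$. By \eqref{weak} and Markov's inequality, $|\mathcal I\setminus\mathcal J|\le CL^{-3}$. On $\mathcal J$ we have $G_\bullet=(1+O(\theta L^3))G_0$, where the error is measured in operator norm. Hence $b\le2L^3$, and \eqref{s1} gives
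\[
|\E\tr A(G-G_0)|\le C\big(\sqrt\theta L^{9/2}+\theta L^6\big)\to0\qquad\text{uniformly on }\mathcal J .
\]
Both integrands in \eqref{echo} are nonnegative, and the second is at most $a_0$. So it remains to prove that $\int_{\R\setminus\mathcal J}a_0\to0$.

The integral outside $\mathcal I$ is $O(\eta)$. Apply \eqref{reg} with $\ell=L/N$. The cells containing more than $L^2$ eigenvalues have total length at most $1/L$, so they contain $o(N)$ eigenvalues in all. There are also $o(N)$ eigenvalues with $|\lambda_j|<1/L$. Together these contribute $o(1)$ to $\int a_0$. Among the other eigenvalues, at most $CL^2$ have $\sigma_j$ in any given interval of length $1/N$. They contribute at most $CL^2$ to $a_0$, and hence $O(1/L)$ to its integral over $\mathcal I\setminus\mathcal J$.
\end{proof}

To prove (b), start from the $N$ quantiles of $\rho_X$. Move each to the nearest point $\lambda$ on the same side of zero such that $N\kappa\lambda^2$ is an integer, even if $\lambda\ge0$ and odd if $\lambda<0$. For each $\delta>0$, the points outside $[-\delta,\delta]$ move by $O(1/(\delta N))$. So only $o(N)$ points change cell in \eqref{reg}. With Haar eigenvectors these eigenvalues define a regular prior, after increasing $K$ by $1$. By construction $X=g_N(\Sigma)$, where
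\[
g_N(t)=\min\Big(K,\sqrt{(t-1)_+/\kappa}\Big)\cos\big(\pi N(t-1)\big).
\]
Lemma \ref{frozen} and \eqref{ov} give $\E\|g_N(H)-X\|_2^2\to0$.

\subsection{The shifted Wigner prior}
The idea is that two very close eigenvalues of $\Sigma$ usually come from eigenvalues of $X$ with opposite signs, because eigenvalues of the same sign repel each other. On such pairs $f_0$ is biased.

By symmetry let $0<c<2$. Then $\rho(s)>\rho(-s)>0$ for $0<s<2-c$. Fix compact intervals $J_2\subset J_1\subset J_0\subset(0,2-c)$ of positive length, each in the interior of the next. On $J_0$ we have $\xi_0\ge c_0>0$. Constants now depend on $c$, $\kappa$ and these intervals, but not on the parameter $\epsilon\in(0,1)$.

\paragraph{Pairs of the same sign.} Let $n_{\rm same}$ count the $j$ with $|\lambda_j|\in J_0$ for which some other $\lambda_k$ of the same sign has $|\sigma_j-\sigma_k|\le3\epsilon/N$. In the bulk, the rescaled two-point function of the GOE converges locally uniformly to a function that vanishes linearly on the diagonal \cite{Meh}. Therefore
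\begin{equation}\label{same}
\E\,n_{\rm same}\le(C\epsilon^2+o(1))N .
\end{equation}

\paragraph{Close pairs.} Let $J_2'$ be a compact neighbourhood of $J_2$ in the interior of $J_1$. Let $n_{\rm close}$ count the $j$ with $\lambda_j\in J_2'$ for which some $k\neq j$ has $|\sigma_j-\sigma_k|\le\epsilon/(2N)$. We claim that for large $N$,
\begin{equation}\label{close}
\E\,n_{\rm close}\ge c_1\epsilon N .
\end{equation}
For any $\ell$ as in \eqref{reg}, the empty cells meeting $-J_2$ have total length $o(1)$, because $\rho$ is bounded below there. Their mirror images thus contain $o(N)$ eigenvalues. Since $N\ell$ may grow arbitrarily slowly, there are constants $K_1,c_2>0$ with the following property. For large $N$, with probability at least $\frac12$, at least $c_2N$ eigenvalues $\lambda_j\in J_2$ have a partner $\lambda_k$ with $|\lambda_j+\lambda_k|\le K_1/N$.

Write $X=X_0+(g/N)I$, where $g={\rm Tr}\,F\sim\mathcal N(0,2)$ is independent of $X_0$. After increasing $K_1$ and enlarging $J_2$ by $O(1/N)$, the same property holds for $X_0$ with probability at least $\frac14$. Given $X_0$, the variable $g$ shifts $\lambda_j+\lambda_k$ by $2g/N$. Also $|\sigma_j-\sigma_k|\le C|\lambda_j+\lambda_k|$. So each such $j$ is counted in $n_{\rm close}$ with conditional probability at least $c_3\epsilon$. This proves \eqref{close}.

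\paragraph{A better estimator.} Consider the eigenvalues $\hat\sigma_i$ in $\{1+\kappa s^2:s\in J_1\}$. Group them into clusters by joining consecutive ones at distance at most $\epsilon/N$. Call an eigenvalue \emph{marked} if its cluster has at least two points. Let $\Psi$ be the projection onto the eigenvectors of the marked eigenvalues. It is a function of $S$.

The matrix $((u_i^\T x_j)^2)_{i,j}$ is doubly stochastic, so it is the mean of the matrix of a random permutation $i\mapsto j(i)$. Including this randomness in the expectation, we have
\[
\E\tr R\Psi=\frac1N\,\E\sum_{i\text{ marked}}r(\lambda_{j(i)}).
\]
Call $i$ \emph{bad} if $|\hat\sigma_i-\sigma_{j(i)}|>\epsilon/(4N)$. By Lemma \ref{frozen}, the number of bad indices satisfies $\E\,n_{\rm bad}=o(N)$.

Consider a cluster of exactly two points, neither of them bad, whose eigenvalues $\lambda_{j(i)}$ have opposite signs. These eigenvalues sum to $O(1/N)$, so the cluster contributes at most $O(1/N)-2c_0\le-c_0$ to the sum. Any other cluster of two points contains a bad point or a point counted by $n_{\rm same}$. So does every triple of consecutive points in a larger cluster. A cluster of $k\ge3$ points contains $\lfloor k/3\rfloor\geq k/5$ disjoint triples. Hence all these other clusters hold at most $5(n_{\rm bad}+n_{\rm same})$ points.

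There are at least $n_{\rm close}/3$ disjoint pairs $j,k$ with $|\sigma_j-\sigma_k|\le\epsilon/(2N)$ and with $|\lambda_j|,|\lambda_k|$ within $O(1/N)$ of $J_2'$. Each such pair gives marked points unless it is matched to a bad index. So there are at least $n_{\rm close}/3-n_{\rm bad}$ marked points. Altogether,
\[
\sum_{i\text{ marked}}r(\lambda_{j(i)})\le-\frac{c_0}6\,n_{\rm close}+C(n_{\rm bad}+n_{\rm same}).
\]
By \eqref{same} and \eqref{close}, we can fix $\epsilon$ so small that $\limsup_N\E\tr R\Psi\le-\delta$ for some $\delta>0$. The estimator $f_0(H)-\delta\Psi$ then has error
\[
\E\|R+\delta\Psi\|_2^2+o(1)\le\mathcal V-2\delta^2+\delta^2+o(1).
\]
Hence $\limsup\MMSE_X\le\mathcal V-\delta^2$, which proves (c). \qed

\end{document}
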